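# Uniqueness below the Hölder exponent 1/2 for planar isotropic quasilinear elliptic equations with Neumann control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the Lipschitz hypothesis on the conductivity $a(x,y)$ can be weakened in the Neumann state equation of Casas and Dhamo. The domain is a plane polygon, and the zero order term is $\alpha$-Hölder and strictly increasing in $y$. The coefficient $a$ is scalar, $\alpha$-Hölder in $x$ and $\beta$-Hölder in $y$, with $0<\alpha\le\beta<1/2$. For $\beta\ge1/3$ we find the exact threshold: the state is unique if $(1-\alpha)(1-\beta)<1/2$, and one control can have two states if $(1-\alpha)(1-\beta)>1/2$. For $\alpha=\beta$, uniqueness holds if $\alpha\ge0.296$ and can fail if $\alpha<1-1/\sqrt2=0.2928\ldots$ For symmetric matrix coefficients it can fail for every $\alpha=\beta<1/2$.

**Keywords:** quasilinear elliptic equation, Neumann boundary control, uniqueness, Kato inequality, Hölder coefficients, counterexample.

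## 1. Introduction

We ask when the control $u$ determines the state $y$ in the problem

$$\begin{cases}-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0&\text{in }\Omega,\\ a(x,y)\nabla y\cdot\vec n=u&\text{on }\Gamma.\end{cases}\tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a polygon with boundary $\Gamma$ and outer normal $\vec n$, and $a$ is a positive scalar function. Casas and Dhamo (2011) developed the optimal control theory of (1.1), after the work of Casas and Tröltzsch (2009) on distributed controls. The theory starts from a uniqueness theorem in which $a$ is locally Lipschitz in $y$. Uniqueness is not automatic, because the operator is not monotone.

Two ways of relaxing this hypothesis are classical. If $f$ is strictly increasing in $y$, a truncation argument allows $a$ to be Hölder in $y$ with exponent $1/2$; see Artola (1986), Chipot and Michaille (1989), and Boccardo, Gallouët and Murat (1992). Alternatively, regularity in $y$ can be traded for Lipschitz continuity in $x$; see Carrillo and Chipot (1985) and André and Chipot (1996). The last paper also gives counterexamples, which have no zero order term. Boccardo and Porretta (2013) prove further uniqueness results with Hölder dependence and no such term. For strictly increasing $f$ and general data, we know of neither a uniqueness theorem nor a counterexample when $a$ is only Hölder in $x$ and its exponent in $y$ is below $1/2$.

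Let $\alpha\le\beta<1/2$ be the exponents of $a$ in $x$ and $y$, and put

$$\theta=\alpha(1-\beta),\qquad\gamma=\beta+\theta,\qquad\kappa=2\gamma-1=1-2(1-\alpha)(1-\beta).$$

For $f$ of class $C^\alpha$ and strictly increasing in $y$, we prove uniqueness and $L^1$ contraction if

$$\kappa>0\qquad\text{and}\qquad1-3\beta\le2\sqrt{\beta(1+\beta)\kappa}.\tag{1.2}$$

Whenever $\kappa<0$, we construct a counterexample with $f(x,y)=y-g(x)$. The second condition in (1.2) is automatic for $\beta\ge1/3$, so the threshold $\kappa=0$ is exact in that range. For $\alpha=\beta$, the critical exponent lies between $0.2928$ and $0.296$. We do not close this gap, and we do not decide the case $\kappa=0$. Note also that we need strict monotonicity of $f$ throughout $\Omega$, whereas Casas and Dhamo need it only on a set of positive measure.

The gain over $1/2$ comes from isotropy. For two states, the troublesome part of the flux difference is $[a(x,y_1)-a(x,y_2)]\nabla y_2$, which is tangent to the gradient lines of $y_2$. A flux in one fixed direction turns out to be harmless. The roughness of $a$ in $x$ creates an effective flux across these lines, but that flux has the better exponent $\gamma$. The threshold $\kappa=0$ is the condition $\gamma=1/2$.

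Section 2 reduces the uniqueness theorem to an inequality for a model equation, which is proved in Section 3. Section 4 contains the counterexample. Three facts on linear equations are proved in the Appendix.

## 2. Uniqueness for the quasilinear equation

Throughout the paper, $0<\alpha\le\beta<1/2$.

**Assumption 2.1** *$\Omega\subset\mathbb R^2$ is a bounded polygonal Lipschitz domain.*

**Assumption 2.2** *The function $a:\bar\Omega\times\mathbb R\to\mathbb R$ has a positive lower bound, and for every $M>0$*

$$|a(x,y)-a(x',y')|\le C_M\big(|x-x'|^\alpha+|y-y'|^\beta\big)\qquad\text{if }|y|,|y'|\le M.$$

**Assumption 2.3** *The function $f$ is $\alpha$-Hölder on bounded subsets of $\bar\Omega\times\mathbb R$, and $f(x,\cdot)$ is strictly increasing for every $x$.*

A solution of (1.1) means a weak solution in $H^1(\Omega)\cap L^\infty(\Omega)$. We write $\|\cdot\|_p$ for the $L^p$ norm and $c,C$ for positive constants. The truncation $\Pi_Mz=\max\{-M,\min\{z,M\}\}$ is $1$-Lipschitz both in $z$ and in $M\ge0$.

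**Theorem 2.1** *Let Assumptions 2.1–2.3 and (1.2) hold. If $y_1,y_2$ solve (1.1) for controls $u_1,u_2\in L^q(\Gamma)$, $q>1$, then*

$$\int_\Omega\big(f(x,y_1)-f(x,y_2)\big)^+\le\int_\Gamma(u_1-u_2)^+.\tag{2.1}$$

*In particular, $u_1\le u_2$ implies $y_1\le y_2$, and each control has at most one state.*

The main step is an inequality on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$ with coordinates $(s,t)$. Let $\mathbb B=\operatorname{diag}(B_1,B_2)$ with positive $B_i\in C^\alpha(\mathbb T)$. We call a pair $(w,F)$ *admissible* if $w\in H^1(\mathbb T)$ and

$$F=\mathbb B\nabla w+(c_1,c_2),\qquad|c_1|\le\Lambda|w|^\beta,\qquad|c_2|\le\Lambda|w|^\gamma\tag{2.2}$$

for some constant $\Lambda$.

**Proposition 2.1** *Assume (1.2). Let $(w,F)$ be admissible, with $w$ bounded. If $G=\operatorname{div}F$ belongs to $L^2(\mathbb T)$ and vanishes a.e. on $\{w=0\}$, then $\int_{\{w>0\}}G\le0$.*

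The proof is given in Section 3.

*Proof of Theorem 2.1.* The states are Hölder continuous on $\bar\Omega$ (Stampacchia, 1960), and hence so are $A_i=a(\cdot,y_i)$. Schauder theory gives $y_i\in C^1(\Omega)$. Therefore $A_i$ and $f(\cdot,y_i)$ belong to $C^\alpha_{loc}(\Omega)$, and $y_i\in C^{1,\alpha}_{loc}(\Omega)$. Put

$$w=y_1-y_2,\qquad F=A_1\nabla y_1-A_2\nabla y_2,\qquad G=\operatorname{div}F=f(\cdot,y_1)-f(\cdot,y_2).$$

We first prove Kato's inequality

$$\int_{\{w>0\}}(F\cdot\nabla\zeta+G\zeta)\le0\tag{2.3}$$

for all Lipschitz functions $\zeta\ge0$ that vanish on $\Gamma$. Let $Z=\{x\in\Omega:w=0,\ \nabla y_1=\nabla y_2=0\}$.

*Points outside $Z$.* Let $\zeta\in C^1_c$ be supported in a small neighborhood of $x_0\notin Z$. If $w(x_0)\ne0$, then (2.3) is trivial. Otherwise $\nabla y_i(x_0)\ne0$ for some $i$. Lemma A.2 provides orthogonal $C^{1,\alpha}$ coordinates $(s,t)$ near $x_0$ with $s=y_i$.

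Put $J=|\nabla s||\nabla t|$. The equation $\operatorname{div}F=G$ and the inequality (2.3) keep their form in these coordinates if we replace $F$ by $J^{-1}(F\cdot\nabla s,F\cdot\nabla t)$ and $G$ by $G/J$. Since

$$F=A_1\nabla w+(A_1-A_2)\nabla y_2=A_2\nabla w+(A_1-A_2)\nabla y_1,$$

the new field is $\mathbb B\nabla w+(c_1,0)$, with $\mathbb B$ diagonal, positive and $C^\alpha$, and with $|c_1|\le C|w|^\beta$. We regard the small chart as a subset of $\mathbb T$ and extend $\mathbb B$.

Suppose first that $|\nabla\zeta|\le C\zeta^\gamma$. Then

$$\zeta F=\mathbb B\nabla(\zeta w)+(\zeta c_1,0)-w\mathbb B\nabla\zeta$$

shows that $(\zeta w,\zeta F)$ is admissible. The function $\operatorname{div}(\zeta F)=F\cdot\nabla\zeta+G\zeta$ is bounded and vanishes a.e. on $\{\zeta w=0\}$. So Proposition 2.1 gives (2.3).

For general $\zeta$, take a cutoff $\zeta_0$ equal to $1$ on its support. Since $\gamma<3/4$, the argument applies to $\zeta+\epsilon\zeta_0^4$, and we let $\epsilon\to0$. By a partition of unity and approximation, (2.3) holds for Lipschitz $\zeta\ge0$ with compact support in $\Omega\setminus Z$.

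*Removal of $Z$.* Let $\zeta$ have compact support in $\Omega$, and let $d=\operatorname{dist}(\cdot,Z)$. Apply (2.3) to $\zeta\min\{1,(d/r-1)^+\}$. Lemma A.1 gives $|F|\le Cd$ on $\operatorname{supp}\zeta$. The term containing the gradient of the cutoff is therefore at most $C|\Omega\cap\{r<d<2r\}|$, which tends to $0$ with $r$. As $Z$ does not meet $\{w>0\}$, we obtain (2.3) for $\zeta$. Density in $H_0^1(\Omega)$ gives the general case.

*The boundary.* Take $0\le\xi\le1$ equal to $0$ within distance $R$ of the vertices and to $1$ beyond distance $2R$, with $|\nabla\xi|\le1/R$. Let $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$ and $\zeta=\xi\min\{1,d_\Gamma/r\}$, where $r\ll R$. Then (2.3) yields

$$\int_\Omega G^+\zeta\le\frac1r\int_{\{d_\Gamma<r\}}\xi\,(F\cdot\vec n)^++\int_\Omega|F||\nabla\xi|,$$

where $\vec n$ is the normal of the nearest edge. By Lemma A.3, the upper limit of the first term on the right as $r\to0$ is at most $\int_\Gamma(u_1-u_2)^+$. The second term tends to $0$ with $R$, because $F\in L^2$ and $\|\nabla\xi\|_2\le C$. This proves (2.1). ∎

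**Remark 2.1** *Suppose that $f$ also satisfies the assumptions of Casas and Dhamo (2011), as $f=y-g(x)$ with $g\in C^\alpha(\bar\Omega)$ does. The existence proof and the a priori bounds in their Theorem 2.1 use only the continuity and positivity of $a$. Under the hypotheses of our Theorem 2.1, the control-to-state mapping is thus well defined and order preserving on $L^q(\Gamma)$.*

## 3. Study of the model equation

In this section $x=(s,t)$ and integrals are taken over $\mathbb T$. Let $B_2^{(h)}$ be the mollification of $B_2$ at scale $h$. Define

$$K(x,z)=\int_0^zB_2^{(|\xi|^{1-\beta})}(x)\,d\xi,\qquad\hat W=K(\cdot,W)\quad\text{for }W\in H^1(\mathbb T).$$

We have $|B_2^{(h)}-B_2|\le Ch^\alpha$ and $|\nabla B_2^{(h)}|\le Ch^{\alpha-1}$. Hence $K$ is of class $C^1$ and

$$c\le K_z\le C,\qquad|K_z-B_2|\le C|z|^\theta,\qquad|\nabla_xK|\le C|z|^\gamma.\tag{3.1}$$

Let $\mathcal K$ be the set of functions $\varphi$ such that $|\varphi|\le1$ and $\varphi_s$ is a finite measure. We denote its mass by $\|\varphi_s\|_1$. For $\delta>0$ put

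$$N_\delta(p)=\sup_{\varphi\in\mathcal K}\Big\{\int p\varphi-\delta\|\varphi_s\|_1\Big\}.$$

This functional is $1$-Lipschitz on $L^1$.

The first lemma supplies a replacement for the usual truncation of $\operatorname{sgn}W$. It comes from a weighted, one-directional version of the variational problem of Rudin, Osher and Fatemi (1992).

**Lemma 3.1** *Let $(W,\Phi)$ be admissible, and let $0\le\sigma\le1/2$, $0<\varepsilon_0\le1$, $\delta>0$. There exists $\varphi\in\mathcal K\cap H^1(\mathbb T)$ such that, with $\omega=1-\sigma\varphi\operatorname{sgn}W$,*

$$\int\hat W\varphi-\delta\|\varphi_s\|_1\ge N_\delta(\hat W)-\sigma\|\hat W\|_1-\varepsilon_0,\tag{3.2}$$

$$-\int\omega\,\Phi\cdot\nabla\varphi\le C_0\varepsilon_0^\beta\|\varphi_s\|_1+C\mathcal E,\qquad\mathcal E=\int\frac{|W|^{2\theta}\big(|\nabla W|^2+|W|^{2\beta}\big)}{\sigma|W|+\varepsilon_0}.\tag{3.3}$$

*The constants depend only on $\mathbb B,\Lambda,\alpha,\beta$.*

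*Proof.* Put $p=\hat W$ and $\rho=\sigma|p|+\varepsilon_0$. By the direct method, the concave functional

$$\int\Big(p\varphi-\frac12\rho\varphi^2\Big)-\delta\|\varphi_s\|_1$$

has a maximizer $\varphi\in\mathcal K$. It clearly satisfies (3.2). With $q=p-\rho\varphi$, optimality implies

$$\int q(\psi-\varphi)\le0\qquad\text{for all }\psi\in\mathcal K\text{ with }\|\psi_s\|_1=\|\varphi_s\|_1.\tag{3.4}$$

Let a superscript $h$ denote translation by $h\in\mathbb R^2$. Taking $\psi=\varphi^{h}$ and $\psi=\varphi^{-h}$ and adding, we get $\int(q^h-q)(\varphi^h-\varphi)\ge0$. That is,

$$\int\rho^h(\varphi^h-\varphi)^2\le\int\big[p^h-p-(\rho^h-\rho)\varphi\big](\varphi^h-\varphi).$$

Since $\rho\ge\varepsilon_0$ and $p,\rho\in H^1$, it follows that $\varphi\in H^1$. Since $\nabla p-\varphi\nabla\rho=\omega\nabla p$, it also follows that

$$\int\rho\varphi_t^2\le\int\omega p_t\varphi_t.$$

By (2.2) and (3.1), $|\Phi_2-p_t|\le C|W|^\theta(|\nabla W|+|W|^\beta)$. Young's inequality now gives

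$$-\int\omega\Phi_2\varphi_t\le C\mathcal E.$$

For the other component, take $\psi(s,t)=\varphi(s+\tau\xi(s,t),t)$, with $\xi$ smooth and $|\tau|$ small. This reparametrization preserves $\|\varphi_s\|_1$. Letting $\tau\to0$ from both sides in (3.4), we obtain $q\varphi_s=0$ a.e.

Since $q\in W^{1,1}$, we thus have $q=q_s=0$ a.e. on $\{\varphi_s\ne0\}$. On that set $|p|\le\rho$, so that $|p|\le2\varepsilon_0$, and also $\omega p_s=\rho\varphi_s$. By (2.2) and (3.1), on the same set

$$|\Phi_1-(B_1/K_z)p_s|\le C\varepsilon_0^\beta.$$

Hence $\omega\Phi_1\varphi_s\ge-C_0\varepsilon_0^\beta|\varphi_s|$ a.e., and (3.3) follows. ∎

Now let $(w,F)$ be as in Proposition 2.1. We approximate $w$ and $0$ by solutions of equations for which Kato's inequality is known. Define

$$b(x,z)=\big(\Pi_{\Lambda|z|^\beta}c_1(x),\ \Pi_{\Lambda|z|^\gamma}c_2(x)\big).$$

This field is bounded, and its components are Hölder in $z$ with exponents $\beta$ and $\gamma$ and constant $\Lambda$. Moreover $b(x,0)=0$ and $b(x,w)=(c_1,c_2)$. Let $b^n$ be its mollification in $z$ at scale $1/n$.

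Let $(v,G_v)$ be either $(w,G)$ or $(0,0)$. For $\lambda>0$, choose a solution $z^n_\lambda\in H^1(\mathbb T)$ of

$$\operatorname{div}[\mathbb B\nabla z+b^n(x,z)]=G_v+\lambda^{-1}K(x,z-v).\tag{3.5}$$

When the argument of $b^n$ is frozen, this equation is strongly monotone. So Schauder's fixed point theorem gives a solution, bounded in $H^1$ independently of $n$.

Let $W$ be the difference of two such solutions with the same $n$, and $\Phi$ the difference of their fluxes. Since $b^n$ is Lipschitz in $z$, testing with $\zeta\min\{1,W^+/\epsilon\}$ and letting $\epsilon\to0$ gives

$$\int_{\{W>0\}}(\Phi\cdot\nabla\zeta+\zeta\operatorname{div}\Phi)\le0\qquad\text{for }0\le\zeta\in H^1\cap L^\infty.\tag{3.6}$$

**Lemma 3.2** *Under (1.2), the quantity $E(\lambda)=\limsup_{n\to\infty}\|z_\lambda^n-v\|_1$ is $o(\lambda)$ as $\lambda\to0$.*

*Proof. Passage to the limit in $n$.* Fix $0<\mu\le\lambda$. Along a subsequence,

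$$z^n_\lambda-v\to w_\lambda,\qquad z^n_\mu-v\to w_\mu$$

weakly in $H^1$, strongly in $L^2$ and a.e., with $\|w_\lambda\|_1=E(\lambda)$ and $\|w_\mu\|_1\le E(\mu)$. Put $F_\lambda=\mathbb B\nabla w_\lambda+b(\cdot,v+w_\lambda)-b(\cdot,v)$, and define $F_\mu$ likewise. Then

$$\operatorname{div}F_\lambda=\hat w_\lambda/\lambda,\qquad\operatorname{div}F_\mu=\hat w_\mu/\mu.\tag{3.7}$$

The pairs $(w_\lambda,F_\lambda)$, $(w_\mu,F_\mu)$ and $(W,\Phi):=(w_\lambda-w_\mu,F_\lambda-F_\mu)$ are admissible with constant $\Lambda$.

Apply (3.6) to the difference $W^n=z^n_\lambda-z^n_\mu$ and to $-W^n$, add, and let $n\to\infty$. We obtain

$$\int\operatorname{sgn}(W)\,\Phi\cdot\nabla\zeta\le\int\zeta\,|\operatorname{div}\Phi|\qquad\text{for }0\le\zeta\in H^1\cap L^\infty.\tag{3.8}$$

Indeed, the divergences converge in $L^2$, and $\nabla|W^n|\rightharpoonup\nabla|W|$. The remaining term $\operatorname{sgn}(W^n)[b^n(\cdot,z_\lambda^n)-b^n(\cdot,z_\mu^n)]$ converges boundedly a.e., with limit $0$ on $\{W=0\}$.

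*Energy estimates.* Let $T$ be nondecreasing, $C^1$ and Lipschitz, with $T(0)=0$. Testing (3.7) with $T(w_\lambda)$ gives

$$\int T'(w_\lambda)|\nabla w_\lambda|^2+\frac1\lambda\int w_\lambda T(w_\lambda)\le C\int T'(w_\lambda)|w_\lambda|^{2\beta}.$$

Here we used that $b$ is bounded, so that both of its components are $\beta$-Hölder. Take first $T(z)=z$ and use Jensen's inequality. Then take $T'(z)=\min\{|z|^{2\theta},j\}$ and let $j\to\infty$. The results are

$$\|\nabla w_\lambda\|_2^2+\|F_\lambda\|_2^2+\lambda^{-1}\|w_\lambda\|_2^2\le C\|w_\lambda\|_1^{2\beta},\qquad\int|w_\lambda|^{2\theta}|\nabla w_\lambda|^2\le C\int|w_\lambda|^{1+\kappa}.\tag{3.9}$$

The same estimates hold with $\mu$ in place of $\lambda$.

If $E=E(\lambda)>0$, use $\varphi=\Pi_1(2w_\lambda/E)$ in the definition of $N_\delta$. By (3.9), this gives $N_\delta(\hat w_\lambda)\ge cE-C\delta E^{\beta-1}$. Hence

$$E(\lambda)\le C\big(N_\delta(\hat w_\lambda)+\delta^{1/(2-\beta)}\big)\qquad\text{for all }\delta>0.\tag{3.10}$$

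*Choice of scales.* Let $r_*$ be the infimum of all $r>-1$ such that

$$E(\varepsilon^{1+r})=O(\varepsilon)\qquad\text{as }\varepsilon\to0.\tag{3.11}$$

By (3.9), $E(\lambda)^{2-2\beta}\le C\lambda$, so $r_*\le1-2\beta$. It suffices to prove that $r_*<0$.

Suppose that $r_*\ge0$. We claim that there are $m>2$ and $\tau>0$ such that, for $r=r_*$,

$$(m-1)r<\tau<r+\kappa,\qquad r+\beta(m+\tau)>1-\beta.\tag{3.12}$$

If $r=0$, take $\tau=\kappa/2$ and $m$ large. If $r>0$, the first two inequalities allow $(m,\tau)$ to approach $(2+\kappa/r,\ r+\kappa)$. Then $r+\beta(m+\tau)$ approaches

$$2\beta+(1+\beta)r+\frac{\beta\kappa}r+\beta\kappa>2\beta+2\sqrt{\beta(1+\beta)\kappa}\ge1-\beta,$$

by (1.2). This proves the claim.

Fix such $m$ and $\tau$, and take $r>r_*$ close to $r_*$. For small $\varepsilon$ put

$$\lambda=\varepsilon^{1+r},\quad\eta=\varepsilon^m,\quad\mu=\eta^{1+r},\quad\sigma=\varepsilon^\tau,\quad\varepsilon_0=\sigma\eta,\quad k=C_0\varepsilon_0^\beta.$$

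By (3.11), $\|w_\lambda\|_1\le C\varepsilon$ and $\|w_\mu\|_1\le C\eta$. From now on constants may depend on $r$, but not on $\varepsilon$.

*The fine scale.* The conditions $\kappa>0$ and $\alpha\le\beta$ force $\beta>1/4$, so $2\beta m>1$. By Hölder's inequality, (3.9) and $\mu\le\eta$,

$$\int|w_\mu|^{1+\kappa}\le\|w_\mu\|_1^{1-\kappa}\|w_\mu\|_2^{2\kappa}\le C\eta^{1+2\beta\kappa}\le C\eta\varepsilon^\kappa.$$

Apply Lemma 3.1 to $(w_\mu,F_\mu)$, with $\delta=\mu k$ and with $0$ in place of $\sigma$. By (3.7), the left side of (3.3) equals $\mu^{-1}\int\hat w_\mu\varphi$. By (3.9), $\mathcal E\le C\eta\varepsilon^\kappa/\varepsilon_0$. Together with (3.2), this gives

$$\mu^{-1}N_{\mu k}(\hat w_\mu)\le\sigma\eta/\mu+C\varepsilon^\kappa/\sigma.\tag{3.13}$$

*The coarse scale.* Now apply Lemma 3.1 to $(W,\Phi)$, with $\sigma$ and $\varepsilon_0$ as above and $\delta=2\lambda k$.

To estimate $\mathcal E$, let $T(0)=0$ and $T'(z)=(|z|+\eta)^{2\theta-1}$. Since $2\theta<1$, we have $T'\le\eta^{2\theta-1}$. Test the equation $\operatorname{div}(\Phi+F_\mu)=\hat w_\lambda/\lambda$ with $T(W)$. The product $\hat w_\lambda T(W)$ is negative only where $w_\lambda$ and $W$ have opposite signs, and there $|w_\lambda|,|W|\le|w_\mu|$. Also $T'(W)|W|^{2\beta}\le|W|^\kappa$. Consequently

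$$\begin{aligned}\sigma\mathcal E&\le\int T'(W)\big(|\nabla W|^2+|W|^{2\beta}\big)\\&\le C\int|W|^\kappa+C\eta^{2\theta-1}\big(\|F_\mu\|_2^2+\lambda^{-1}\|w_\mu\|_2^2\big)\le C(\varepsilon^\kappa+\eta^\kappa)\le C\varepsilon^\kappa.\end{aligned}$$

Next use (3.8) with $\zeta=\sigma(1-\varphi^2)/2$, and then (3.3):

$$\int\varphi\operatorname{div}\Phi\le-\int\omega\,\Phi\cdot\nabla\varphi+\sigma\|\operatorname{div}\Phi\|_1\le k\|\varphi_s\|_1+C\Big(\frac{\varepsilon^\kappa}\sigma+\frac{\sigma\varepsilon}\lambda+\frac{\sigma\eta}\mu\Big).$$

By the definition of $N_\delta$,

$$\mu^{-1}\int\hat w_\mu\varphi\le\mu^{-1}N_{\mu k}(\hat w_\mu)+k\|\varphi_s\|_1.$$

Add the last two inequalities, use (3.7) and (3.13), and multiply by $\lambda$. We get

$$\int\hat w_\lambda\varphi-\delta\|\varphi_s\|_1\le C\big(\sigma\varepsilon+\lambda\sigma\eta/\mu+\lambda\varepsilon^\kappa/\sigma\big).$$

By (3.2) and $\|\hat W-\hat w_\lambda\|_1\le C\eta$, the left side is at least $N_\delta(\hat w_\lambda)-C(\eta+\sigma\varepsilon)$. So (3.10) yields

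$$E(\varepsilon^{1+r})\le C\Big(\varepsilon^m+\varepsilon^{1+\tau}+\varepsilon^{1+\tau-(m-1)r}+\varepsilon^{1+r+\kappa-\tau}+\varepsilon^{\frac{1+r+\beta(m+\tau)}{2-\beta}}\Big).$$

By (3.12), all five exponents exceed $1+c$, with the same $c>0$ for all $r$ near $r_*$. Thus (3.11) holds with $(1+r)/(1+c)-1$ in place of $r$. This number is less than $r_*$ when $r$ is close to $r_*$, a contradiction. ∎

*Proof of Proposition 2.1.* Let $z$ and $\tilde z$ be the chosen solutions of (3.5) for $v=w$ and $v=0$. Inequality (3.6) with $\zeta=1$ gives

$$\int_{\{z>\tilde z\}}G\le C\lambda^{-1}\big(\|z-w\|_1+\|\tilde z\|_1\big).$$

By Lemma 3.2, we can choose $\lambda_j\to0$ and $n_j$ so that the right side tends to $0$ and $z-\tilde z\to w$ a.e. Since $G=0$ a.e. on $\{w=0\}$, the left side tends to $\int_{\{w>0\}}G$. ∎

## 4. A control with two states

**Theorem 4.1** *Let Assumption 2.1 hold and let $(1-\alpha)(1-\beta)>1/2$. There exist a bounded coefficient $a$ satisfying Assumption 2.2 and a function $g\in C^\alpha(\bar\Omega)$ such that (1.1), with $f(x,y)=y-g(x)$ and $u=0$, has at least two solutions.*

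We first violate Kato's inequality in the coordinates $(s,t)$. Flux passes between $\{w<0\}$ and $\{w>0\}$ through a Cantor set on which the flux field vanishes. The underlying idea is Whitney's (1935) function that is not constant on a connected set of critical points. The transversal flux is produced by resonance between oscillations of the coefficient and of the solution, as in homogenization.

**Proposition 4.1** *Let $\kappa<0$. There exist $w\in C^{1,\alpha}(\mathbb R^2)$ and $F_1,F_2,B\in C^\alpha(\mathbb R^2)$, with $w$, $F$ and $B-1$ compactly supported, such that*

$$F_2=Bw_t,\qquad|F_1|+|w_s|\le C|w|^\beta,\qquad|F_1|,\ |w_s|,\ |B-1|\le\tfrac12,$$

$$\operatorname{div}F=\varrho_+-\varrho_-+R.$$

*Here $\varrho_\pm\in C_c^\infty$ are probability densities with $\pm w>0$ on $\operatorname{supp}\varrho_\pm$, and $R\in C^1_c$ satisfies $\|R\|_1<1$.*

*Proof.* Let $\ell=1/(8N)$ and $h=\ell^{2(1-\beta)}<\ell$. Fix the integer $N$ so large that $64\,\ell^{-\kappa}\le1$. Then

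$$64h/\ell\le h^\alpha,\qquad64\ell\le\ell^{2\beta}=\ell^2/h\le h^\alpha.\tag{4.1}$$

*Two disjoint trees.* Let $Q=[-1,1]^2$ and $p_\pm=(0,\pm1)$. For $j=(j_1,j_2)\in\{0,\dots,N-1\}^2$ put $S_jx=4\ell j+\ell x$. The squares $S_jQ$ are disjoint and lie in the interior of $Q$. Let $T_\pm$ be the union of the following segments:

- the segment $\{\mp\frac34\}\times[-\frac34,\frac34]$, and the segment from $(\mp\frac34,\pm\frac34)$ to $p_\pm$;
- the horizontal segments from $s=\mp\frac34$ to $s=\pm\frac12$ at the heights $4\ell j_2\pm\frac32\ell$;
- the vertical segments of length $\ell/2$ that join these to the points $S_jp_\pm$.

The sets $T_\pm\subset Q$ are compact, connected and disjoint, and $T_\pm\cap S_jQ=\{S_jp_\pm\}$.

An *index* $I$ of length $|I|=k$ consists of a sign $\pm$ and a word $j^1\dots j^k$. Its *children* have the same sign and one more letter at the end. Put $S_I=S_{j^1}\circ\dots\circ S_{j^k}$ and $T_I=S_IT_\pm$. If $I\ne J$ and neither is a child of the other, then

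$$\operatorname{dist}(T_I,T_J)\ge3c_0\,\ell^{\min\{|I|,|J|\}}$$

with a fixed $c_0\in(0,1)$. To see this, delete the common prefix of the two words. If both remainders are nonempty, the sets lie in different squares $S_jQ$. Otherwise one set is $T_\pm$, and the other is $T_\mp$, some $S_jT_\mp$, or a subset of some $S_jS_{j'}Q$. These finitely many compact sets do not meet $T_\pm$.

Let $O_\pm$ be the open $c_0$-neighborhood of $T_\pm$, and put $O_I=S_IO_\pm$. Two of the sets $O_I$ can meet only if one index is a child of the other. Hence each point lies in at most two of them, and these have the same sign.

*The flux along the trees.* Take a smooth probability density $\rho_\pm$ supported in the disc of radius $c_0/2$ about $p_\pm$. The set $O_\pm$ is connected and $64\ell^2N^2=1$. So there is $H_\pm\in C_c^\infty(O_\pm)^2$ with

$$\operatorname{div}H_\pm=\rho_\pm-64\sum_j\rho_\pm\circ S_j^{-1}.$$

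For $|I|=k$ put $\rho_I=64^k\rho_\pm\circ S_I^{-1}$ and $H_I=(64\ell)^kH_\pm\circ S_I^{-1}$. Then

$$\operatorname{div}H_I=\rho_I-\sum_{J\text{ child of }I}\rho_J,\qquad\int\rho_I=N^{-2k}.\tag{4.2}$$

*The functions $w$ and $B$.* Fix an integer $M$ with $e^{-M}\le\ell/4$ and $(h/\ell)^M\le h^3/4$. Choose smooth functions $0\le P_\pm\le1$ that vanish on the supports of $H_\pm$ and $\rho_\pm$, with $1-P_\pm\in C_c^\infty(O_\pm)$. Choose $\chi_\pm\in C_c^\infty(O_\pm)$ equal to $1$ near $\operatorname{supp}(1-P_\pm)$. We take $\chi_\pm$ to be the $(2M+6)$-th power of a smooth function with values in $[0,1]$, so that $|D^i\chi_\pm|\le C\chi_\pm^{1/2}$ for $i\le M+3$.

Let $P_I$ and $\chi_I$ be the compositions of these functions with $S_I^{-1}$. For $k=|I|\ge1$ put $\vartheta_k=(s+t)/h^k$ and

$$V_I=\ell^{2k}\chi_Ie^{-MkP_I},\qquad w_I=V_I(2+\sin\vartheta_k),\qquad m_I=2h^k\big(\ell^{-2k}H_{I,2}+2Mk\,\chi_I\,\partial_tP_I\big).$$

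Define

$$w=\sum_{|I|\ge k_0}\pm w_I,\qquad B=1+\sum_{|I|\ge k_0}m_I\cos\vartheta_{|I|},$$

where $\pm$ is the sign of $I$ and $k_0$ will be large. The constants below do not depend on $I$ or $k_0$.

Put $U_I=(\ell^{-2k}V_I)^{1/2}\le1$. It equals $1$ on the supports of $H_I$ and $\rho_I$. By the choice of $\chi_\pm$ and by (4.1),

$$|D^iV_I|\le C\ell^{2k}(k\ell^{-k})^iU_I,\qquad|D^im_I|\le Ch^{\alpha k}\ell^{-ik}\qquad(i\le M+3).\tag{4.3}$$

*Averaging.* On $O_I$, only $I$, its parent and its children contribute to $B$. Expand $B\,\partial_tw_I$ into trigonometric terms. The nonoscillating term is

$$2\partial_tV_I+\tfrac12h^{-k}m_IV_I=H_{I,2}+2\ell^{2k}e^{-MkP_I}\big(\partial_t\chi_I-Mk\,\chi_I(1-\chi_I)\partial_tP_I\big).$$

The last summand is supported in $\{P_I=1\}$. Its $C^2$ norm is therefore at most $Ck^3\ell^{-k}e^{-Mk}\le C2^{-k}$.

The other terms are bounded in number. Each is the real part of some $\psi e^{\mathrm i\nu(s+t)}$ with $ch^{-k}\le|\nu|\le Ch^{-k}$. By (4.3) and $k\ell^{-k}\le Ch^{-k}$,

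$$|D^i\psi|\le C\ell^{2k}h^{-k}(k\ell^{-k})^iU_I\qquad(i\le M+2).$$

To each of them we apply the identity

$$\psi e^{\mathrm i\nu(s+t)}=\partial_s\Big[\sum_{l=0}^{M-1}\frac{(-1)^l\partial_s^l\psi}{(\mathrm i\nu)^{l+1}}e^{\mathrm i\nu(s+t)}\Big]+\frac{(-1)^M\partial_s^M\psi}{(\mathrm i\nu)^M}e^{\mathrm i\nu(s+t)}.$$

The $C^2$ norm of the remainder is at most $Ck^Mh^{-3k}(h/\ell)^{Mk}\le C2^{-k}$. We obtain $\Xi_I,R_I\in C_c^\infty(O_I)$ with

$$B\,\partial_tw_I=H_{I,2}+\partial_s\Xi_I+R_I,\qquad|D^i\Xi_I|\le C\ell^{2k}h^{-ik}U_I\quad(i\le2),\qquad\|R_I\|_{C^2}\le C2^{-k}.$$

Put $F_I=(H_{I,1}-\partial_t\Xi_I,\ B\,\partial_tw_I)$. Then $\operatorname{div}F_I=\operatorname{div}H_I+\partial_tR_I$. By (4.1) and $\beta<1/2$,

$$|F_{I,1}|+|\nabla w_I|\le C\ell^{2\beta k}U_I\le Cw_I^\beta,\qquad|DF_{I,1}|+|D^2w_I|\le C\ell^{2\beta k}h^{-k}.\tag{4.4}$$

*Summation.* Let $F=\sum\pm F_I$ and $R=\sum\pm\partial_tR_I$, summed over $|I|\ge k_0$. Clearly $F_2=Bw_t$.

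Each of $F_{I,1}$, $\nabla w_I$ and $m_I\cos\vartheta_k$ is bounded by $Ch^{\alpha k}$, and its gradient is bounded by $Ch^{(\alpha-1)k}$. These functions are therefore uniformly bounded in $C^\alpha(\mathbb R^2)$. At any two points, at most four terms of each series are nonzero. So the series converge uniformly and their sums are in $C^\alpha$. In the same way, $R\in C^1_c$ with norm at most $C2^{-k_0}$. All the smallness conditions hold for large $k_0$. Since overlapping terms have the same sign, (4.4) gives $|F_1|+|w_s|\le C|w|^\beta$.

Finally, let $\varrho_{k,\pm}$ be the sum of the $\rho_I$ of length $k$ and sign $\pm$. By (4.2), the sum of $\pm\operatorname{div}H_I$ over $k_0\le|I|<k$ equals

$$(\varrho_{k_0,+}-\varrho_{k_0,-})-(\varrho_{k,+}-\varrho_{k,-}).$$

The two densities with the same word have equal mass and are supported in a common set of diameter $C\ell^k$. Hence the second bracket tends to $0$ in the sense of distributions. The assertion follows with $\varrho_\pm=\varrho_{k_0,\pm}$. ∎

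*Proof of Theorem 4.1. Isothermal coordinates.* With the functions of Proposition 4.1, put

$$b=\frac{F_1-w_s}{1+w_s},\qquad A=\Big(\frac B{1+b}\Big)^{1/2}.$$

Then $b$ and $A-1$ are compactly supported and $C^\alpha$. Moreover $\frac13\le1+b\le3$ and $|b|\le C_1|w|^\beta$.

A Beltrami equation whose coefficient is compactly supported, $C^\alpha$ and of modulus less than $1$ has a solution that is a $C^{1,\alpha}_{loc}$ diffeomorphism of the plane; see Astala, Iwaniec and Martin (2009, Chapter 15). For the coefficient $(A-1)/(A+1)$, this gives a diffeomorphism $(s,t)\mapsto x=x_1+\mathrm ix_2$ with $x_t=\mathrm ix_s/A$. After composing with a similarity, we may assume that it maps all the supports into a compact set $\Sigma\subset\Omega$.

Regard all functions as functions of $x$. Then $\nabla s\cdot\nabla t=0$ and $|\nabla t|=A|\nabla s|$. With the Jacobian $J=A|\nabla s|^2$, we have, in the weak sense,

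$$\operatorname{div}(A\nabla s)=0,$$

$$\operatorname{div}[A(1+b)\nabla(s+w)]=J\big\{\partial_s[(1+b)(1+w_s)]+\partial_t[Bw_t]\big\}=J(\varrho_+-\varrho_-+R).$$

*The coefficient.* Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\Sigma$. Put $y_2=\zeta s$, $y_1=y_2+w$ and, for a constant $\epsilon>0$,

$$a(x,y)=\epsilon A(x)\big(1+\Pi_{C_1|y-y_2(x)|^\beta}\,b(x)\big).$$

This function is bounded. It satisfies Assumption 2.2, because $y_2$ is Lipschitz and $\alpha\le\beta$. Also $a(\cdot,y_2)=\epsilon A$ and $a(\cdot,y_1)=\epsilon A(1+b)$.

Since $s$ is harmonic outside $\Sigma$, the functions $g_i=y_i-\operatorname{div}[a(\cdot,y_i)\nabla y_i]$ belong to $C^\alpha(\bar\Omega)$. They satisfy

$$g_1-g_2=w-\epsilon J(\varrho_+-\varrho_-+R).$$

Choose $\epsilon$ so small that $\epsilon J\varrho_+\le w^+$ and $\epsilon J\varrho_-\le w^-$. Then $(g_1-g_2)^+\le w^+-\epsilon J\varrho_++\epsilon J|R|$. Since $J\,dx=ds\,dt$ and $\|R\|_1<1$, it follows that

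$$\int_\Omega(g_1-g_2)^+<\int_\Omega(y_1-y_2)^+.\tag{4.5}$$

*Two solutions.* We finish with the argument by which Crandall and Tartar (1980) relate contraction to order preservation. Put $g=\max\{g_1,g_2\}\in C^\alpha(\bar\Omega)$. For $i=1,2$, Schauder's theorem gives a solution $z_i\in H^1(\Omega)$ of

$$-\operatorname{div}[a(x,\max\{z_i,y_i\})\nabla z_i]+z_i=g$$

with zero Neumann data, and $|z_i|\le\|g\|_\infty$. Subtract this equation from that of $y_i$ and test with $(y_i-z_i)^+$. On $\{z_i<y_i\}$ the two coefficients agree, and $g_i\le g$. Hence $z_i\ge y_i$, so both $z_i$ solve (1.1) with $f=y-g$ and $u=0$.

If $z_1=z_2$, then $z_1\ge\max\{y_1,y_2\}$. Using $\int_\Omega g_2=\int_\Omega y_2$, we would get

$$\int_\Omega y_2+\int_\Omega(y_1-y_2)^+\le\int_\Omega z_1=\int_\Omega g=\int_\Omega y_2+\int_\Omega(g_1-g_2)^+.$$

This contradicts (4.5). ∎

**Corollary 4.1** *Consider the assertion that, for all data satisfying Assumptions 2.1–2.3, each control in $L^q(\Gamma)$, $q>1$, has at most one state.*

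1. *For $1/3\le\beta<1/2$, it is true if $\alpha>\frac{1-2\beta}{2-2\beta}$ and false if $\alpha<\frac{1-2\beta}{2-2\beta}$.*
2. *For $\alpha=\beta$, it is true if $\alpha\ge0.296$ and false if $\alpha<1-1/\sqrt2$.*

*Proof.* Combine Theorems 2.1 and 4.1. For $\alpha=\beta=0.296$ we have $\kappa=0.008768$ and

$$1-3\beta=0.112<0.115<2\sqrt{\beta(1+\beta)\kappa}.$$

Condition (1.2) persists when $\alpha=\beta$ increases. ∎

**Remark 4.1** *Theorem 2.1 is false for symmetric positive definite matrices $a$, for every $\alpha=\beta<1/2$. To see this, construct the trees and the fields $H_I$ with $N$ chosen so that $64\ell\le\ell^{2\beta}$. Put*

$$w=\sum_{|I|\ge k_0}\pm\ell^{2|I|}\chi_I,\qquad F=\sum_{|I|\ge k_0}\pm H_I,\qquad d=F-\nabla w,\qquad e=(1,0)+\nabla w.$$

*As before, $\operatorname{div}F=\varrho_+-\varrho_-$. The fields $d$ and $\nabla w$ are $C^\beta$, bounded by $C|w|^\beta$, and small for large $k_0$. The same is true of the symmetric matrix*

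$$b=|e|^{-2}(d\otimes e+e\otimes d)-|e|^{-4}(d\cdot e)\,e\otimes e,$$

*which satisfies $(\mathrm{Id}+b)e=(1,0)+F$. The proof of Theorem 4.1 now applies with $A=1$, a similarity as the change of variables, and entrywise truncation of $b$.*

## A. Regularity results for linear equations

In the first two lemmas, $A,g\in C^\alpha_{loc}(\Omega)$, $A>0$, and $y\in C^{1,\alpha}_{loc}(\Omega)$ solves $\operatorname{div}(A\nabla y)=g$.

**Lemma A.1** *For each compact set $\Sigma\subset\Omega$ there is $C$ such that $|\nabla y(x)|\le C|x-x_0|$ whenever $x,x_0\in\Sigma$ and $\nabla y(x_0)=0$.*

*Proof.* Decreasing $\alpha$, we may assume that it is irrational. Let $x_0=0$. Suppose that $|\nabla y|\le C|x|^\nu$ on a disc $D$ of fixed radius about $0$, where $\nu<1$ is a multiple of $\alpha$. This holds for $\nu=\alpha$.

We have $A(0)\Delta y=g-\operatorname{div}H$, where $H=(A-A(0))\nabla y$ satisfies $|H|\le C|x|^{\nu+\alpha}$. Hence

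$$A(0)y(x)=y_0(x)-\frac1{2\pi}\int_D\frac{x-\xi}{|x-\xi|^2}\cdot H(\xi)\,d\xi,$$

with $y_0$ bounded in $C^2(\frac12D)$.

Subtract from the kernel its first order Taylor polynomial at $x=0$. The remainder is at most $C|x|^2|\xi|^{-3}$ for $|\xi|\ge2|x|$, and at most $C(|x-\xi|^{-1}+|x||\xi|^{-2})$ otherwise. So $y$ differs from an affine function by $O(|x|^{1+\nu'})$, where $\nu'=\min\{\nu+\alpha,1\}$. Since $\nabla y(0)=0$, this affine function is constant.

The interior gradient estimate on the disc of radius $|x|/2$ about $x$ now gives $|\nabla y(x)|\le C|x|^{\nu'}$. After finitely many repetitions, $\nu'=1$. ∎

The next proof uses a stream function to control a continuous planar flow, as in Bouchut and Desvillettes (2001).

**Lemma A.2** *If $\nabla y(x_0)\ne0$, there is a $C^{1,\alpha}$ function $t$ near $x_0$ with $\nabla t\ne0$ and $\nabla t\cdot\nabla y=0$.*

*Proof.* Choose Cartesian coordinates with $x_0=0$ and $\nabla y(0)$ along the positive $x_1$-axis. Let $X^n$ and $g^n=\operatorname{div}X^n$ be mollifications of $A\nabla y$ and $g$. On a fixed disc they are bounded in $C^\alpha$, with $X_1^n\ge c$ and $|X_2^n|\le X_1^n$.

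For $x$ in a smaller disc, the integral curve of $X^n$ through $x$ is a graph $\xi\mapsto(\xi,h_x^n(\xi))$ that reaches the $x_2$-axis. The function

$$\rho^n(x)=\exp\Big(-\int_0^{x_1}\frac{g^n}{X_1^n}\big(\xi,h^n_x(\xi)\big)\,d\xi\Big)$$

lies between two positive constants and satisfies $\operatorname{div}(\rho^nX^n)=0$.

Define $t^n$ by $\nabla t^n=\rho^n(-X_2^n,X_1^n)$ and $t^n(0)=0$. These functions are uniformly Lipschitz, constant on the integral curves, and satisfy $\partial_2t^n\ge c$. Therefore $|h^n_x(\xi)-h^n_{x'}(\xi)|\le C|x-x'|$ on a still smaller disc. So $\rho^n$ is bounded in $C^\alpha$ there, and a subsequence of $t^n$ converges to the required function. ∎

**Lemma A.3** *Let $A\in C^\nu(\bar\Omega)$ be positive, $0<\nu<1$. Let $y\in H^1(\Omega)$ satisfy $\operatorname{div}(A\nabla y)\in L^\infty(\Omega)$, with Neumann datum $u\in L^q(\Gamma)$, $q>1$. Then, on each compact segment $\Sigma$ of an open edge,*

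$$(A\nabla y)(\cdot-\tau\vec n)\cdot\vec n\to u\quad\text{in }L^1(\Sigma)\text{ as }\tau\searrow0.$$

*Proof.* The assertion is local. Let $D$ be a disc centered on the edge, with $\Omega\cap D=D\cap\{x_2>0\}$ and $\Sigma\subset\frac14D$. Reflect $A$ and $y$ evenly. Then $y=y_0+Su$, where

$$Su=2\int_{D\cap\{\xi_2=0\}}\mathcal G(\cdot,\xi)\,u(\xi)\,d\xi_1$$

and $\mathcal G$ is the Dirichlet Green function of $-\operatorname{div}(A\nabla\cdot)$ in $D$. The function $y_0\in C^1(D)$ is even, so $\partial_2y_0=0$ on the edge.

The gradients $\nabla\mathcal G(\cdot,\xi)$ are uniformly bounded in weak $L^2(D)$ (Dolzmann and Müller, 1995). By rescaled Schauder estimates, for $x\in\frac12D$ we have $|\nabla\mathcal G(x,\xi)|\le C|x-\xi|^{-1}$. Likewise, the $C^\nu$ seminorm of the gradient on the disc of radius $|x-\xi|/8$ about $x$ is at most $C|x-\xi|^{-1-\nu}$.

For $\xi$ on the edge, $\mathcal G(\cdot,\xi)$ is even. Therefore

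$$|\partial_2\mathcal G(x,\xi)|\le C|x_2|^\nu|x-\xi|^{-1-\nu}.$$

Integrating in $x_1$, we get $\|\partial_2Su(\cdot,\tau)\|_{L^1(\Sigma)}\le C\|u\|_{L^1}$, uniformly for small $\tau$. For smooth, compactly supported $u$, boundary Schauder theory gives $-(A\,\partial_2Su)(\cdot,\tau)\to u$ uniformly on $\Sigma$. The general case follows by density. ∎
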